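\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\real}{\mathbb{R}}
\newcommand{\integers}{\mathbb{Z}}
\newcommand{\Xsp}{\mathbb{X}}
\newcommand{\longthmtitle}[1]{\mbox{}{\bf\textit{(#1).}}}

\title{\LARGE\bf The Order of Discrete-Time Nonlinear Estimators on
Compact Sets: Stability Guarantees and Obstructions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A moving-horizon estimator stores a window of measurements whose length
depends on the system. This work asks how many real variables a continuous
recursive estimator needs in its place. We consider smooth discrete-time
systems, without known inputs, on a compact invariant region of $\real^n$.
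If such a system has any robustly exponentially stable estimator, then it has
a smooth, time-invariant one with $n+2$ states that reads one measurement at
a time. The number drops to $n+1$ if the state map is a diffeomorphism, or if
$n\ge2$ and the system is strongly observable. For $n\ge 2$, the order $n+1$
is optimal in both classes. Indeed, for every prescribed window length we
exhibit a strongly observable, invertible system on a box that has no
uniformly asymptotically stable continuous estimator with $n$ states, even a
time-varying one. Under strong \emph{local} observability, only the set of
indistinguishable states can be tracked. In that case we show that the
worst-case order of a uniformly convergent, time-varying, measure-valued
estimator with noise-free data is exactly $2n+1$. The constructions are
existence results with large constants. The initial estimate is arbitrary,
while the extra states start at prescribed values.
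\end{abstract}

\section{Introduction}

Moving-horizon estimation (MHE) fits a model trajectory to the most recent
measurements. It is robustly stable under exponential detectability, provided
that the window is long enough~\cite{RRM,SMKZM}. The required length depends
on the system and is not bounded in terms of the state dimension $n$. Fast
variants reduce the work done at each time instant~\cite{AG}, but still keep
the window.

Krishnan and Mart\'inez~\cite{KM} proposed to work with a window that is
shorter than the observability horizon, and to let a recursion carry the
remaining information. They formulate MHE as a proximal iteration on
probability measures and take strong local observability as its foundation.
With the Wasserstein metric, each sample of their estimator ($W_2$-MHE) obeys
a continuous recursion in $\real^n$. Their convergence theorem also needs
assumptions on the cost landscape and on the invariance of its basins. This
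leads to two questions. Can a better cost or metric make an $n$-dimensional
recursion work under observability alone? If not, how much more memory does
it need?

For linear systems, $n$ states always suffice~\cite{L}, and minimal orders
are known in much finer detail; see~\cite{F} for recent work. For nonlinear
systems, the general bounds known to us are about twice as large. A delay
line of $2n+1$ samples is enough for generic systems~\cite{A,T}.
Kazantzis--Kravaris/Luenberger (KKL) observers use $n+1$ complex states per
output~\cite{AP,BAS}, or $2n+1$ real ones in continuous time~\cite{BABS}.
Their nonlinear variants have the dimension of the observability
map~\cite{PABBP}. Observers of order $n$ have been obtained under geometric
conditions on the output map~\cite{SP}, and other designs are brought to the
coordinates of the plant by adding states~\cite{BAP}. Obstructions to global
convergence are well known on noncontractible state spaces~\cite{BB}, but
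they do not apply to a box in $\real^n$.

\textit{Contributions:} We work with smooth systems without known inputs, on
a compact invariant set that is the closure of its interior. The order of an
estimator is the number of real variables that it updates continuously.
\begin{enumerate}
\item A robustly exponentially stable estimator of any kind exists if and
only if there is a smooth one of order $n+2$ that stores no window of past
measurements (Theorem~\ref{thm:two}).
\item The order $n+1$ suffices if the state map is a diffeomorphism of
$\real^n$, as it is for sampled complete flows (Theorem~\ref{thm:inv}). It
also suffices for every strongly observable system with $n\ge2$, invertible
or not (Theorem~\ref{thm:obs}).
\item For $n\ge2$, the order $n$ does not suffice for uniform asymptotic
stability in either class, even when a window of any prescribed length is
provided at no cost (Theorem~\ref{thm:lower}). On the same example, every
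continuous version of the $W_2$-MHE with that window has an initial sample
that does not converge.
\item Under the strong local observability of~\cite{KM}, with noise-free data
and time-varying, measure-valued estimators, the worst-case order for uniform
convergence is exactly $2n+1$ (Theorem~\ref{thm:local}).
\end{enumerate}
Unlike KKL filters, our estimators do not have contracting internal dynamics,
and in their time-invariant form the extra states start at zero.

Several ingredients are classical. Shifted grids, of which at most $n$ can
fail at one point, come from Kolmogorov's superposition theorem~\cite{K,O}.
Our local correction is a recursive least-squares relative of the Newton
observer of~\cite{MG}. Choosing between a local and a global estimator by
testing the output error is the idea of~\cite{APN}, where the choice is a
discrete switch. The main difficulty here is to make that choice
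\emph{continuously} with a single extra variable, since the estimator must
then also work at every intermediate position of the switch.

\textit{Paper organization:} Section~\ref{sec:prelim} fixes notation and
proves a lemma on grids. Sections~\ref{sec:obs} and~\ref{sec:rec} define the
systems and the estimators, and reduce stability to a finite-time problem.
Sections~\ref{sec:det} and~\ref{sec:strong} solve that problem for detectable
and for strongly observable systems. Section~\ref{sec:lower} contains the
lower bound, Section~\ref{sec:local} treats strong local observability, and
Section~\ref{sec:concl} concludes.

\section{Notation and preliminaries}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm, and smooth means $C^\infty$. We
fix a smooth nondecreasing function $\alpha:\real\to[0,1]$ with $\alpha=0$ on
$(-\infty,0]$ and $\alpha=1$ on $[1,\infty)$. The following facts from
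topology are used in Sections~\ref{sec:lower} and~\ref{sec:local}.
\begin{itemize}
\item[(T1)] A continuous injection of an open subset of $\real^n$ into
$\real^n$ has open image. For $n\ge2$, the complement of a topological
$(n-1)$-sphere in $\real^n$ has two components, and the sphere is the boundary
of each~\cite[\S36]{Mu}.
\item[(T2)] A compact metric space of Hausdorff dimension at most $n$ embeds
topologically in $\real^{2n+1}$~\cite[Chapters V and VII]{HW}.
\item[(T3)] Every continuous map from the $n$-skeleton of the
$(2n+2)$-simplex to $\real^{2n}$ identifies two points of disjoint faces (van
Kampen--Flores; see~\cite[Section 5.1]{Ma}).
\end{itemize}

Given a mesh $\delta\in(0,1]$ and a shift $\theta\in\real$, we call a vector
\emph{$\nu$-clear} if each of its coordinates is at distance greater than
$\nu$ from the grid $\theta+\delta\integers$.

\begin{lemma}\longthmtitle{Shifted grids}\label{lem:grid}
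Let $\Xsp\subset\real^n$ lie in a ball of radius $D\ge1$. Let $J\ge n+1$, and
let $\varphi_1,\dots,\varphi_J$ be $K$-Lipschitz maps on $\Xsp$, $K\ge1$, each
with at most $q$ coordinates. Set
\[
\nu=\frac12\binom{J}{n+1}^{-1}(3DK)^{-n}\Big(\frac{\delta}{4q}\Big)^{n+1}.
\]
Then there are shifts $\theta_1,\dots,\theta_J$ such that, for every
$x\in\Xsp$, the vector $\varphi_j(x)$ is $\nu$-clear for the shift $\theta_j$
for all but at most $n$ indices $j$.
\end{lemma}
\begin{proof}
By comparison of volumes, $\Xsp$ contains a $(\nu/K)$-net with at most
$(3DK/\nu)^n$ points. Draw the shifts independently and uniformly from
$[0,\delta)$. A fixed vector fails to be $2\nu$-clear with probability at most
$4q\nu/\delta$. The probability that this happens for $n+1$ indices at some
point of the net is at most
\[
\binom{J}{n+1}\Big(\frac{3DK}{\nu}\Big)^n
\Big(\frac{4q\nu}{\delta}\Big)^{n+1}=\frac12 .
\]
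Fix shifts outside this event. Passing from $x$ to a nearest point of the net
changes each $\varphi_j$ by at most $\nu$, which proves the claim.
\end{proof}

The grid cube that contains a clear vector can be stored in one number. Given
a bound $H$, number the grid intervals that meet $[-H,H]$ from $0$ to $M-1$.
Let $\chi\ge0$ be a smooth function that equals the number of the interval at
all $\nu/2$-clear points of these intervals. The \emph{code} of a vector $\xi$
is
\[
U(\xi)=\sum_{i\ge1}M^{i-1}\chi(\xi_i).
\]
On $\nu/2$-clear vectors with coordinates in $[-H,H]$, the code is an integer,
and two such vectors have the same code exactly when they lie in the same cube.
If $\xi=(y_0,\dots,y_{\ell-1})$ is a window of measurements, then
$U(\xi)=\sum_kU_k(y_k)$ with smooth functions $U_k\ge0$. The code can
therefore be accumulated one measurement at a time.

\section{Observability notions}\label{sec:obs}

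We study systems of the form
\begin{equation}\label{eq:sys}
x_{k+1}=f(x_k)+w_k,\qquad y_k=h(x_k)+v_k,\qquad x_k\in\Xsp .
\end{equation}
The disturbances are arbitrary, subject to the state remaining in $\Xsp$. A
model $f(x,w)$ that is Lipschitz in $w$, as in~\cite{KM}, takes this form with
$f(x,w)-f(x,0)$ as the disturbance. The following is assumed throughout.

\begin{assumption}\longthmtitle{Regularity}
The maps $f:\real^n\to\real^n$ and $h:\real^n\to\real^p$ are smooth. The set
$\Xsp$ is nonempty, compact and equal to the closure of its interior, and
$f(\Xsp)\subseteq\Xsp$.
\end{assumption}

We write $h_i=h\circ f^i$ and $\Sigma_\ell=(h_0,\dots,h_{\ell-1})$. Let $B$ be
a closed ball about the origin, of radius $D>1$, that contains every point
within distance $1$ of $\Xsp$. Let $\Lambda\ge2$ be a Lipschitz constant of
$f$ on $B$. By induction, for $x\in\Xsp$,
\begin{equation}\label{eq:lip}
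|f^k(z)-f^k(x)|\le\Lambda^k|z-x|
\quad\text{if } z\in\Xsp \text{ or } \Lambda^k|z-x|\le1 .
\end{equation}
All codes will use the bound $H=1+\max_\Xsp|h|$.

\begin{definition}\longthmtitle{Strong observability}
The system is \emph{strongly locally observable} with horizon $L$ if
$\nabla\Sigma_L$ has rank $n$ on $\Xsp$ and, for $x,x'\in\Xsp$,
$\Sigma_L(x)=\Sigma_L(x')$ implies $\Sigma_L(f(x))=\Sigma_L(f(x'))$. It is
\emph{strongly observable} if, in addition, $\Sigma_L$ is injective on $\Xsp$.
\end{definition}

The local notion is that of~\cite{KM}, in its rank form and with $L=T_0+1$.

\begin{definition}\longthmtitle{Exponential detectability}
The system is \emph{detectable} if there are $c>0$ and $\lambda\in(0,1)$ such
that, for all $x,x'\in\Xsp$ and $k\ge0$,
\begin{equation}\label{eq:det}
|f^k(x)-f^k(x')|\le c\lambda^k|x-x'|+c\sum_{i<k}|h_i(x)-h_i(x')| .
\end{equation}
\end{definition}

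\begin{lemma}\longthmtitle{Lipschitz inverse}\label{lem:inverse}
If the system is strongly observable, there are $c_0>0$ and an open set
$O\supset\Xsp$ such that $|\Sigma_L(z)-\Sigma_L(x)|\ge c_0|z-x|$ for all
$z\in O$ and $x\in\Xsp$. In particular, the system is detectable.
\end{lemma}
\begin{proof}
Otherwise there are $x_j\in\Xsp$ and $z_j\ne x_j$, with $z_j$ approaching
$\Xsp$, such that $|\Sigma_L(z_j)-\Sigma_L(x_j)|/|z_j-x_j|\to0$. Along a
subsequence both sequences converge, and by injectivity they have the same
limit $x$. Any limit of $(z_j-x_j)/|z_j-x_j|$ is then in the kernel of
$\nabla\Sigma_L(x)$, a contradiction. For $k\ge L$, we obtain~\eqref{eq:det} by
applying the bound to $f^{k-L}(x)$ and $f^{k-L}(x')$ and then
using~\eqref{eq:lip}. For $k<L$, \eqref{eq:lip} alone is enough.
\end{proof}

\section{Recursive state estimation}\label{sec:rec}

\subsection{Estimators and their order}

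\begin{definition}\longthmtitle{Order and window}
An estimator of \emph{order} $m$ with \emph{window} $N\ge1$ is a recursion
\begin{equation}\label{eq:est}
\zeta_0=\iota(\bar x),\qquad \zeta_{k+1}=F_k(\zeta_k,Y_k),\qquad
\hat x_k=\tau_k(\zeta_k,Y_k),
\end{equation}
with $\zeta_k\in\real^m$ and continuous maps $\iota,F_k,\tau_k$. Here
$\bar x\in\Xsp$ is the initial guess and $Y_k=(y_{k-N+1},\dots,y_k)$, with
$y_j=0$ for $j<0$.
\end{definition}

Continuity is what makes the order meaningful, since a discontinuous map can
pack any number of reals into one.

\begin{definition}\longthmtitle{Stability}\label{def:stab}
An estimator is \emph{uniformly asymptotically stable} if there is a
class-$\mathcal{KL}$ function $\beta$ such that
$|\hat x_k-x_k|\le\beta(|\bar x-x_0|,k)$ for all $\bar x,x_0\in\Xsp$ when
$w=0$ and $v=0$. It is \emph{robustly exponentially stable} if there are $C>0$
and $\rho\in(0,1)$ such that, for every initial guess and every solution
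of~\eqref{eq:sys},
\begin{equation}\label{eq:rges}
|\hat x_k-x_k|\le C\rho^k|\bar x-x_0|
+C\sum_{j=0}^k\rho^{k-j}\big(|w_j|+|v_j|\big).
\end{equation}
\end{definition}

The second property implies the first. It also makes sense for an arbitrary
causal rule $(\bar x,y_0,\dots,y_k)\mapsto\hat x_k$, such as full-information
estimation.

\subsection{Reduction to a finite-time problem}

A \emph{routine} of length $P$ with $d$ registers keeps a vector in $\real^n$
and $d$ scalars, the registers. It starts from a given vector $z$ with the
registers at zero. It reads $y_0,\dots,y_{P-1}$ one at a time and applies a
smooth update at each step. Before reading $y_k$, it issues an estimate
$\hat x_k$ that is a smooth function of what it keeps. At the end it clears the
registers and returns a vector $\Phi(z,y_0,\dots,y_{P-1})$. The maps may depend
on $k$, and smooth operations that use no measurement are merged with an
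adjacent step. For noise-free data we write $\Phi[z,x]=\Phi(z,\Sigma_P(x))$.

A routine is \emph{exact} if, started at $z=x\in\Xsp$ on the data
$\Sigma_P(x)$, it issues $\hat x_k=f^k(x)$ and returns $f^P(x)$. A
concatenation of exact routines is exact. A routine has \emph{accuracy}
$\varepsilon$ if
\[
|\Phi[z,x]-f^P(x)|\le\varepsilon\qquad\text{for all } z\in\real^n,\ x\in\Xsp .
\]

\begin{lemma}\longthmtitle{Local correction}\label{lem:loc}
Let the system be detectable and let $\kappa=1/2$. There are
$\varepsilon_0\in(0,1]$ and an exact routine without registers, of some length
$\ell$, such that
\[
|\Phi[z,x]-f^\ell(x)|\le\kappa|z-x|
\qquad\text{whenever } x\in\Xsp,\ |z-x|\le\varepsilon_0 .
\]
If the system is strongly observable with horizon $L$, this holds with $\ell=L$
for every $\kappa\in(0,1/2]$, with $\varepsilon_0$ depending on $\kappa$.
\end{lemma}
\begin{proof}
For $\gamma>0$, let $M_i=\gamma I+\sum_{j\le i}\nabla h_j^\top\nabla h_j$, so
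that $M_{-1}=\gamma I$. Starting from $z_0=z$, issue $\hat x_i=f^i(z_i)$, set
\[
z_{i+1}=z_i+M_i(z_i)^{-1}\nabla h_i(z_i)^\top\big(y_i-h_i(z_i)\big),
\qquad 0\le i<\ell,
\]
and return $f^\ell(z_\ell)$. This routine is exact. At $z=x$, step $i$ has
derivative $M_i^{-1}M_{i-1}$. The product telescopes, so that
\[
\nabla_z\Phi[x,x]=\nabla f^\ell(x)\,\gamma(\gamma I+W)^{-1},
\qquad W=\nabla\Sigma_\ell(x)^\top\nabla\Sigma_\ell(x).
\]
For a unit vector $e$, the vector $e'=\gamma(\gamma I+W)^{-1}e$ satisfies
$|e'|\le1$ and $e'^\top We'\le\gamma$. Differentiating~\eqref{eq:det} in the
interior of $\Xsp$ and passing to the closure gives
\[
|\nabla f^\ell(x)e'|\le c\lambda^\ell|e'|+c\sum_{i<\ell}|\nabla h_i(x)e'|
\le c\lambda^\ell+c\sqrt{\ell\gamma}.
\]
This is at most $1/4$ if we take $\ell$ large and then $\gamma$ small. In the
strongly observable case with $\ell=L$, we have $W\succeq c_0^2I$, so
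$|\nabla f^L(x)e'|\le\Lambda^L\gamma/c_0^2\le\kappa/2$ for small $\gamma$. In
both cases the second derivatives of $\Phi[\cdot,x]$ are bounded on
$B\times\Xsp$, and Taylor's formula provides $\varepsilon_0$.
\end{proof}

\begin{lemma}\longthmtitle{From routines to estimators}\label{lem:assemble}
Let the system be detectable, and let $\varepsilon_0$ be a radius given by
Lemma~\ref{lem:loc}. Suppose that an exact routine with $d\ge1$ registers has
accuracy $\varepsilon_0$. Then there is a smooth, time-invariant, robustly
exponentially stable estimator of order $n+d$ with window $1$.
\end{lemma}
\begin{proof}
The map $\pi(z)=\alpha(D-|z|)z$ is smooth and compactly supported, takes values
in $B$, and is the identity on $\Xsp$. Apply it to the starting vector, and
apply a similar map, equal to the identity on $h(\Xsp)$, to every measurement.
This preserves exactness and accuracy, and makes the routine globally Lipschitz
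in $(z,y)$, say with constant $K$. Its noise-free error is then at most
$\min\{\varepsilon_0,K|z-x|\}$. Append $j$ local corrections, where
$2^{-j}K\le1/2$. We obtain an exact routine $\Psi$, of some length $P$, with
\[
|\Psi[z,x]-f^P(x)|\le\tfrac12|z-x|\qquad\text{for all } z\in\real^n,\ x\in\Xsp .
\]
Its returned vector and its estimates are globally Lipschitz in $(z,y)$, and its
registers are bounded by some $R\ge1$.

Repeat $\Psi$ indefinitely, starting from $z=\bar x$. Consider one cycle, with
time counted from its start, and let $d_k=\sum_{j<k}(|w_j|+|v_j|)$.
By~\eqref{eq:lip}, for $k\le P$ both $|x_k-f^k(x_0)|$ and
$|(y_0,\dots,y_{k-1})-\Sigma_k(x_0)|$ are bounded by a constant times $d_k$.
Comparing with noise-free data and using exactness, we find a constant $C'$
such that
\[
|\Psi(z,y)-x_P|\le\tfrac12|z-x_0|+C'd_P,\qquad
|\hat x_k-x_k|\le C'\big(|z-x_0|+d_k\big)\quad(k<P).
\]
Iterating over the cycles gives~\eqref{eq:rges} with $\rho=2^{-1/P}$.

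This estimator is $P$-periodic. To make it time-invariant, store $u+4Ri$ in
place of the first register $u$, where $i=k\bmod P$. The phases then occupy
disjoint closed intervals $[4Ri-R,4Ri+R]$. Cutoff functions with disjoint
supports combine the $P$ updates into one smooth map, and likewise the $P$
readouts. The initial state is $(\bar x,0)$.
\end{proof}

It remains to construct routines that are both exact and accurate. Each of them
tests its current estimate by means of a horizon cost. Fix a smooth
$b:\real^n\to[0,1]$ whose zero set is $\Xsp$ and which equals $1$ outside $B$,
and let
\[
G_\ell(z,x)=b(z)+\sum_{i<\ell}|h_i(x)-h_i(z)|^2 .
\]
One register can accumulate this number from the measurements $y_i=h_i(x)$.

\section{Estimators for detectable systems}\label{sec:det}

Under detectability, a window determines the state only approximately, and the
error may grow afterwards. We therefore make the early windows much longer than
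the late ones.

\begin{lemma}\longthmtitle{Choice of windows}\label{lem:win}
Let the system be detectable, and let $s\in(0,1]$ and $J\ge1$. There are times
$0=t_0<\dots<t_{2J}=P$ and $r_0>0$ such that, for $1\le i\le2J$,
$\ell=t_i-t_{i-1}$, $z\in\real^n$ and $x\in\Xsp$,
\[
G_\ell(z,x)<r_0\quad\Longrightarrow\quad
\Lambda^{P-t_i}|f^\ell(z)-f^\ell(x)|\le s .
\]
\end{lemma}
\begin{proof}
Choose the lengths from the last to the first, so that
$2Dc\lambda^\ell\Lambda^{P-t_i}\le s/2$ for each window. If $G_\ell(z,x)=0$,
then $z\in\Xsp$, and the quantity to be bounded is at most $s/2$
by~\eqref{eq:det}. Hence $G_\ell$ is bounded away from zero on the compact
subset of $B\times\Xsp$ where that quantity is at least $s$. Also $G_\ell\ge1$
for $z\notin B$. Take $r_0\le1$ below these finitely many positive bounds.
\end{proof}

Both constructions of this section use the following arrangement, for given $s$
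and $J\ge n+1$. Let $x_k=f^k(x)$ be the true trajectory. Round $j$ consists of
the \emph{test window} $[t_{2j-2},t_{2j-1})$ and the \emph{coding window}
$[t_{2j-1},t_{2j})$, the latter of length $\ell_j$. Choose $\delta\in(0,1]$ with
$pP\delta^2<r_0$. Apply Lemma~\ref{lem:grid} to the maps
$\varphi_j=\Sigma_{\ell_j}\circ f^{t_{2j-1}}$, which give the data of the coding
windows. Round $j$ is \emph{clear} if $\varphi_j(x)$ is $\nu$-clear. For every
$x$, at most $n$ rounds are not clear.

In round $j$, consider each integer $i$ that is the code of a $\nu/2$-clear
vector $\Sigma_{\ell_j}(a)$ with $a\in\Xsp$, and fix one such state $a_{j,i}$.
Two vectors in one cube differ by at most $\delta$ in each coordinate.
Lemma~\ref{lem:win} thus shows that, if $\varphi_j(x)$ is $\nu/2$-clear with
code $i$, then
\begin{equation}\label{eq:rep}
\Lambda^{P-t_{2j}}\,|f^{\ell_j}(a_{j,i})-x_{t_{2j}}|\le s .
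\end{equation}

\subsection{Two extra states}

\begin{theorem}\longthmtitle{Order $n+2$}\label{thm:two}
The following are equivalent.
\begin{enumerate}
\item[(a)] Some causal rule is robustly exponentially stable.
\item[(b)] The system is detectable.
\item[(c)] There is a smooth, time-invariant, robustly exponentially stable
estimator of order $n+2$ with window $1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly (c) implies (a). That (a) implies (b) is the standard argument
of~\cite{ART}. With $\bar x=x$ and $y_j=h_j(x)$, the bound~\eqref{eq:rges}
forces $\hat x_k=f^k(x)$. The same data come from $x'$ with
$v_j=h_j(x)-h_j(x')$. Using~\eqref{eq:rges} for $x'$ and applying $f$ once more
gives~\eqref{eq:det}.

Assume (b), and take $s=\varepsilon_0$ and $J=n+1$. The routine propagates its
vector $z$ by $f$ at every step and issues it as the estimate. In the test
window of round $j$, it accumulates the cost $r$ of the vector held at the start
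of that window. It then sets its registers to $\sigma=\alpha(r/r_0)$ and $u=0$.
In the coding window it performs
\[
u\leftarrow u+U_k(y_k),\qquad \sigma\leftarrow\sigma\,\chi_0(y_k).
\]
Here $U_k$ is the term of the code that belongs to $y_k$. The function
$\chi_0:\real^p\to[0,1]$ is smooth, equals $1$ on $\nu$-clear vectors, and
vanishes on vectors that are not $\nu/2$-clear, for the grid of this round. The
round ends with $z\leftarrow z+\sigma(\Gamma_j(u)-z)$, where $\Gamma_j$ is a
smooth curve with $\Gamma_j(i)=f^{\ell_j}(a_{j,i})$.

If $z$ is the true state, then $r=\sigma=0$, so the routine is exact. In
general, let $e_k=\Lambda^{P-k}|z_k-x_k|$. If $\sigma>0$ at the end of a round,
then the data were $\nu/2$-clear, and \eqref{eq:rep} applies to $\Gamma_j(u)$.
By~\eqref{eq:lip} and convexity, the inequality $e_k\le s$ therefore persists
once it holds. Now consider a clear round. If $r<r_0$, the inequality holds
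after the test window, by Lemma~\ref{lem:win}. If $r\ge r_0$, then $\sigma=1$,
and it holds after the coding window. Some round is clear, so
$e_P\le\varepsilon_0$, and Lemma~\ref{lem:assemble} applies.
\end{proof}

\subsection{One extra state for invertible dynamics}

The register $\sigma$ records whether the code can be trusted. With only one
register we use the gated update
\begin{equation}\label{eq:gate}
u\leftarrow u+\alpha(u)\,U_k(y_k).
\end{equation}
If $u$ enters a coding window at $0$, it stays at $0$. If it enters at $1$, it
leaves at $1$ plus the code. If it enters in between, its final value may look
like a valid but wrong code. For invertible dynamics, we can make such mistakes
harmless by taking small steps.

\begin{theorem}\longthmtitle{Order $n+1$ for invertible systems}\label{thm:inv}
Let $f$ be a diffeomorphism of $\real^n$, and let the system be detectable. Then
there is a smooth, time-invariant, robustly exponentially stable estimator of
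order $n+1$ with window $1$.
\end{theorem}
\begin{proof}
Take $s=\varepsilon_0/3$ and $\eta=\varepsilon_0/(6(n+1)D)$. Choose $J\ge n+1$
with $2D(1-\eta)^{J-n}\le\varepsilon_0/3$, and then arrange the windows as
above.

The routine keeps an estimate $\xi\in B$ of the \emph{final} state $x_P$. It
starts with $\xi=\pi(f^P(z))$, where $\pi$ is as in the proof of
Lemma~\ref{lem:assemble}, and issues $\hat x_k=f^{k-P}(\xi)$. In the test window
of round $j$, it accumulates the cost $r$ of $f^{t_{2j-2}-P}(\xi)$ and then sets
$u=\alpha(r/r_0)$. In the coding window it performs~\eqref{eq:gate}. The round
ends with
\[
\xi\leftarrow\xi+\eta\,\alpha(u)\big(\Gamma_j(u-1)-\xi\big),
\]
where $\Gamma_j:\real\to B$ is a smooth curve with
$\Gamma_j(i)=f^{P-t_{2j-1}}(a_{j,i})$. Thus $\xi$ stays in $B$ and moves by at
most $2D\eta$ in each round. If $z=x$, then $r=u=0$ in all rounds, so the
routine is exact.

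Let $E=\max\{0,\,|\xi-x_P|-s-2D\eta\}$. There are three kinds of rounds.
\begin{itemize}
\item If $r<r_0$, then $|\xi-x_P|\le s$ before the move, by Lemma~\ref{lem:win}
and~\eqref{eq:lip}. Hence $E=0$ after it, whatever the value of $u$.
\item If $r\ge r_0$ and the round is clear, then $u$ ends at $1$ plus the code.
By~\eqref{eq:rep} and~\eqref{eq:lip}, $|\Gamma_j(u-1)-x_P|\le s$. The new error
is at most $(1-\eta)|\xi-x_P|+\eta s$, so the new value of $E$ is at most
$(1-\eta)E$.
\item In the remaining rounds, of which there are at most $n$, the quantity $E$
grows by at most $2D\eta$.
\end{itemize}
Initially $E\le2D$. The returned vector $\xi$ therefore satisfies
\[
|\xi-x_P|\le s+2(n+1)D\eta+2D(1-\eta)^{J-n}\le\varepsilon_0,
\]
and Lemma~\ref{lem:assemble} applies.
\end{proof}

\section{An estimator for strongly observable systems}\label{sec:strong}

If $f$ is not invertible, an estimate of the final state does not determine the
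current one, and the preceding construction is not available. We handle the
intermediate outcomes of the test differently. As the cost increases, the
routine first rounds its estimate to one of finitely many labels, then opens the
gate~\eqref{eq:gate}, and finally erases the label. The label is intact whenever
the gate is partly open, so a wrong code can be ignored. The condition $n\ge2$
lets each label be erased without passing through another one.

\begin{theorem}\longthmtitle{Order $n+1$ under strong observability}
\label{thm:obs}
Let $n\ge2$, and let the system be strongly observable. Then there is a smooth,
time-invariant, robustly exponentially stable estimator of order $n+1$ with
window $1$.
\end{theorem}
\begin{proof}
The routine has $n+1$ rounds. Each consists of a test window of length $L$, a
coding window of length $L$, and $Q$ local corrections of length $L$. The
integer $Q$ is chosen last, and none of the constants $c_0,\dots,c_4$ depends
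on it.

\emph{Step 1: Constants.} Let $A=\Lambda^{n(n+1)L}$ and $\kappa=1/(2A)$, and
take $\varepsilon_0$ from Lemma~\ref{lem:loc} for this $\kappa$. Put
$\varepsilon_1=\Lambda^{-L}\varepsilon_0$, and choose $\delta\in(0,1]$ with
$\sqrt{pL}\,\delta\le c_0\varepsilon_1/2$. Let $K_0\ge1$ be a Lipschitz constant
of $\Sigma_L$ on $B$. As functions of the initial state, the data of the $n+1$
coding windows are Lipschitz on $\Xsp$ with constant
$K_0\Lambda^{(n+1)(Q+2)L}$. Lemma~\ref{lem:grid} gives shifts and a margin
\[
\nu=c_1A^{-Q}\le1
\]
such that every trajectory has at least one clear round.

The function $b$ is bounded away from zero outside $O$, and it vanishes together
with its gradient on $\Xsp$. With Lemma~\ref{lem:inverse}, this gives
$c_2,c_3>0$ such that, for $x\in\Xsp$,
\[
G_L(z,x)\ge c_2\min\{1,|z-x|^2\},\qquad
G_L(z,x)\le c_3|z-x|^2\ \text{ if }|z-x|\le1 .
\]
Set $r_0=c_4\nu^2$, where
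$c_4=\frac{c_2}{2}\big(\varepsilon_1/(2K_0\Lambda^L)\big)^2$. Write
$z^+=f^L(z)$ and $x^+=f^L(x)$. By~\eqref{eq:lip},
\begin{equation}\label{eq:close}
G_L(z,x)<2r_0\quad\Longrightarrow\quad
|z^+-x^+|\le\varepsilon_1\ \text{ and }\
|\Sigma_L(z^+)-\Sigma_L(x^+)|\le\nu/2 .
\end{equation}

\emph{Step 2: Labels.} Fix a round and its grid. For each integer $i$ that is
the code of a $\nu$-clear vector $\Sigma_L(a)$ with $a\in\Xsp$, choose a
\emph{label} $a_i\in\real^n$ within $\varepsilon_1/2$ of one such $a$. By the
choice of $\delta$, the label is within $\varepsilon_1$ of every such $a$. Since
$n\ge2$, we can take the labels to be nonzero and to lie on distinct rays from
the origin.

Let $\Gamma$ be a smooth curve with $\Gamma(i)=a_i$. Let $\omega_i$ be a smooth
function that equals $1$ at $a_i$ and vanishes at $0$ and on all segments
$[0,a_{i'}]$ with $i'\ne i$. Define
\[
\Theta(z,u)=\sum_i\omega_i(z)\,a_i+\Big(1-\sum_i\omega_i(z)\Big)\Gamma(u-1).
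\]
Then
\begin{equation}\label{eq:decode}
\Theta(a_i,u)=a_i\ \text{ for all }u,\qquad
\Theta(z,1+i)=a_i\ \text{ for all }z\in[0,a_i].
\end{equation}

\emph{Step 3: One round.} Let $z$ and $x$ be the stored vector and the true
state at the start of the round. In the test window, the routine holds $z$ and
accumulates $r=G_L(z,x)$. With $t=3\alpha(r/r_0-1)\in[0,3]$, it then replaces
its vector and its register by
\[
\tilde z=\big(1-\alpha(t-2)\big)
\Big[\big(1-\alpha(t)\big)z^++\alpha(t)\,\Gamma\big(U(\Sigma_L(z^+))\big)\Big],
\qquad u=\alpha(t-1).
\]
In the coding window it holds $\tilde z$ and performs~\eqref{eq:gate}. It then
forms
\[
z'=\big(1-\alpha(u)\big)\tilde z+\alpha(u)\,\Theta(\tilde z,u)
\]
and passes $f^L(z')$ to the $Q$ local corrections. After $k$ steps of either
window, the issued estimate is $f^k$ of the vector being held.

If $r\le r_0$, then $t=0$, $u=0$ and $z'=z^+$. The two windows then simply
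propagate $z$ by $f^{2L}$. In particular, the routine is exact.

\emph{Step 4: A clear round.} Suppose that $\Sigma_L(x^+)$ is $\nu$-clear, with
code $i$. We claim that $|z'-x^+|\le\varepsilon_1$ for every $z\in\real^n$. If
$t=3$, then $\tilde z=0$ and $u$ ends at $1+i$, so $z'=a_i$
by~\eqref{eq:decode}. If $t<3$, then $r<2r_0$. By~\eqref{eq:close}, the vector
$\Sigma_L(z^+)$ is then $\nu/2$-clear and lies in the same cube as
$\Sigma_L(x^+)$. Hence $\Gamma(U(\Sigma_L(z^+)))=a_i$, and there are three cases.
\begin{itemize}
\item If $2\le t<3$, then $\tilde z\in[0,a_i]$ and $u$ ends at $1+i$, so
$z'=a_i$.
\item If $1\le t\le2$, then $\tilde z=a_i$, so $z'=a_i$ whatever the value of
$u$.
\item If $0\le t\le1$, then $u=0$, so $z'=\tilde z$ lies on the segment
$[z^+,a_i]$.
\end{itemize}
The label $a_i$ is within $\varepsilon_1$ of $x^+$, and so is $z^+$ when $t<3$.
This proves the claim. The local corrections thus start with an error of at most
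$\Lambda^L\varepsilon_1=\varepsilon_0$, and the round ends with an error of at
most $\kappa^Q\varepsilon_0$.

\emph{Step 5: Later rounds.} Choose $Q$ so large that
\[
c_3\,4^{-Q}\le c_4c_1^2\qquad\text{and}\qquad\kappa^Q\Lambda^{2L}\le1 .
\]
Consider any round, clear or not, that starts with an error of at most
$\kappa^Q\varepsilon_0$. Its cost satisfies $r\le c_3\,4^{-Q}A^{-2Q}\le r_0$. By
Step~3 and~\eqref{eq:lip}, the error after the two windows is at most
$\varepsilon_0$. It is therefore at most $\kappa^Q\varepsilon_0$ again at the
end of the round. Since some round is clear, the routine has accuracy
$\varepsilon_0$, and Lemma~\ref{lem:assemble} applies.
\end{proof}

\section{An obstruction to order $n$}\label{sec:lower}

We now show that the extra state cannot be removed. An estimator must follow the
model wherever its estimate explains the data. In $n$ dimensions, such estimates
can form a sphere that separates the state space of the estimator, so that a
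connected family of initial guesses cannot get around it.

\begin{theorem}\longthmtitle{Order $n$ is not enough}\label{thm:lower}
For every $n\ge2$ and $N\ge1$, there is a strongly observable system, with $\Xsp$
a box and $f$ a diffeomorphism of $\real^n$, for which the following hold.
\begin{enumerate}
\item[(a)] No estimator of order at most $n$ with window $N$ is uniformly
asymptotically stable.
\item[(b)] Let $z_{k+1}=F_k\big(z_k,(y_j)_{|j-k|\le N+1}\big)$ be a continuous
recursion on $\real^n$ or on $\Xsp$ that maps $x_k$ to $x_{k+1}$ along every
noise-free trajectory. Then there are a noise-free trajectory and $z_0\in\Xsp$
such that $|z_k-x_k|\ge1/2$ for all $k$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{The system.} Let $\Xsp=[0,4]\times[0,2]^{n-1}$, $x^\star=(1,\dots,1)$ and
$x^\circ=(3,1,\dots,1)$. Let $\phi\ge0$ be smooth, and positive exactly at
distance less than $2^{-N-4}$ from $\integers^n$. Set
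\[
f(x)_i=x_i+\tfrac18\sin(\pi x_i),\qquad
h(x)=\phi(x)\,\big(x-x^\star,\ |x-x^\star|^2\big).
\]
The map $f$ is a diffeomorphism with $f(\Xsp)=\Xsp$. It fixes every lattice
point, and both $f$ and $f^{-1}$ are $2$-Lipschitz. Each coordinate of an orbit
is monotone, so every orbit converges to a lattice point. By compactness, there
is an $L$ such that every orbit in $\Xsp$ visits $\{\phi>0\}$ before time $L$.

A nonzero value $h(x)=(q,s)$ determines $x$ smoothly, through
$x=x^\star+sq/|q|^2$. Also, $\nabla h(x^\star)$ has rank $n$. Thus $\nabla h$ has
rank $n$ on $\{\phi>0\}$, and $\nabla\Sigma_L$ has rank $n$ on $\Xsp$. Every
$x\ne x^\star$ produces a nonzero output before time $L$, which identifies it.
Hence the system is strongly observable.

\emph{Two spheres.} Let $V$ be the set of points at distance less than $3/4$
from the segment $[x^\star,x^\circ]$, with the closed balls of radius $1/8$ about
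the three lattice points of that segment removed. This is an open subset of
$\Xsp$, and its points are farther than $1/8$ from $\integers^n$. Therefore
\begin{equation}\label{eq:dark}
h(f^j(x))=0\qquad\text{for all }x\in V\text{ and }|j|\le N+1 .
\end{equation}
Let $S^\star,S^\circ\subset V$ be the spheres of radius $1/2$ about $x^\star$ and
$x^\circ$. For $|e|\le1/2$ we have $2|e|\le|\sin\pi e|\le\pi|e|$. It follows that
$f$ maps each sphere into the shell of radii $1/8$ and $1/2$ about its center.
Since $n\ge2$, the set $V\setminus S^\star$ has exactly two components. One is
the shell, which contains $f(S^\star)$, and the other contains $f(S^\circ)$. The
same is true with the two spheres exchanged.

\emph{Proof of (a).} Suppose that \eqref{eq:est} is uniformly asymptotically
stable. Adding idle coordinates, we may take $m=n$. For $x\in\Xsp$, let $T_k(x)$
be the value of $\zeta_k$ on the noise-free trajectory with
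$\bar x=x_0=f^{-k}(x)$. The map $T_k:\Xsp\to\real^n$ is continuous. Since
$\beta(0,k)=0$, the estimate is exact on this trajectory. By~\eqref{eq:dark},
\begin{equation}\label{eq:T}
\tau_k(T_k(x),0)=x,\qquad F_k(T_k(x),0)=T_{k+1}(f(x))\qquad(x\in V).
\end{equation}
In particular, $T_k$ is injective on $V$. By (T1), $T_k(V)$ is an open
neighborhood of the topological sphere $T_k(S^\star)$, so it meets both
components of the complement of that sphere. The two components of
$V\setminus S^\star$ are therefore mapped to different sides of $T_k(S^\star)$.
The same holds for $S^\circ$. We conclude that
\begin{quote}
every connected set that meets $T_k(f(S^\star))$ and $T_k(f(S^\circ))$ also meets
$T_k(S^\star)$ and $T_k(S^\circ)$.
\end{quote}

Now let the system rest at $x^\star$, so that $y_k=0$ for all $k$. Let $R_k$ be
the set of values of $\zeta_k$ as $\bar x$ ranges over $\Xsp$. It is connected,
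$R_{k+1}=F_k(R_k,0)$, and $R_0=T_0(\Xsp)$. We claim that $R_k$ meets both
$T_k(S^\star)$ and $T_k(S^\circ)$ for every $k$. This is clear for $k=0$. If it
holds for $k$, then $R_{k+1}$ meets $T_{k+1}(f(S^\star))$ and
$T_{k+1}(f(S^\circ))$ by~\eqref{eq:T}, and the displayed property completes the
induction. By~\eqref{eq:T}, for every $k$ some initial guess gives
$\hat x_k\in S^\star$. Thus $\beta(\operatorname{diam}\Xsp,k)\ge1/2$ for all $k$,
which is impossible.

\emph{Proof of (b).} Let the system again rest at $x^\star$.
By~\eqref{eq:dark}, $F_k(\cdot,0)=f$ on $V$. We use nested intervals, as in
Wa\.zewski's method~\cite{W}. Call a path a \emph{crossing} if it runs from
$S^\star$ to $S^\circ$ and avoids the open balls that these spheres bound. The
part $I_0$ of $[x^\star,x^\circ]$ between the spheres is a crossing. Suppose that
$z_k$ traces a crossing as $z_0$ ranges over a closed interval $I_k\subseteq I_0$.
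Then $z_{k+1}$ traces a path from the inside of $S^\star$ to the inside of
$S^\circ$. Its part from the last visit to $S^\star$ until the next visit to
$S^\circ$ is a crossing, and this defines $I_{k+1}\subseteq I_k$. Any
$z_0\in\bigcap_kI_k$ has $|z_k-x^\star|\ge1/2$ for all $k$.
\end{proof}

Theorems~\ref{thm:inv}--\ref{thm:lower} show that, for $n\ge2$ and any fixed
window, the worst-case order is exactly $n+1$, both for detectable systems with
$f$ a diffeomorphism and for strongly observable systems. This is so for either
notion of stability in Definition~\ref{def:stab}.

Part (b) applies to the sample update of the $W_2$-MHE. It covers all step sizes,
all nonnegative transport costs that vanish on the diagonal, and all nonnegative
horizon costs that vanish at the true state, as long as the minimizer is unique
and continuous in the data. It does not contradict~\cite[Theorem~2]{KM}, which has
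further hypotheses. It also does not exclude convergence from almost every initial
sample.

The output map above vanishes on an open set. For observers of the classical form,
the obstruction occurs without any such degeneracy.

\begin{example}\longthmtitle{An open set of single-output systems}
Consider estimators with $N=1$ whose readout $\tau_k$ does not use $y_k$. Suppose
that $\Xsp$ is connected and $f$ is injective on $\Xsp$. Suppose also that a closed
topological ball $\Delta\subseteq\Xsp$ lies in the interior of $f(\Delta)$, that it
has an equilibrium $x^\star$ in its interior, and that $h=h(x^\star)$ on
$\partial\Delta$. For a uniformly asymptotically stable estimator of order $n$, the
maps $T_k$ above are defined and injective on $f^k(\Xsp)\supseteq f(\Delta)$. By
(T1), $T_k(\partial\Delta)$ separates $T_k(x^\star)$ from $T_k(f(\partial\Delta))$.
With the system at rest at $x^\star$, the same induction shows that $R_k$ contains
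$T_k(x^\star)$ and meets $T_k(\partial\Delta)$ for all $k$. So no such estimator
exists.

For an instance, let $\Xsp$ and $\Delta$ be the balls of radii $3$ and $1$ about
$x^\star=0$. Let $f$ be the time-one map of $\dot x=(4-|x|^2)x$, with the vector
field cut off far from $\Xsp$. Let $h(x)=(|x-a|^2-|a|^2)(|x|^2-1)$, where $|a|=1/4$.
The equilibrium is hyperbolic, $\partial\Delta$ is a regular component of a level
set of $h$, and $f$ maps $\Xsp$ into its interior. The hypotheses therefore persist
under $C^1$-small perturbations on $\Xsp$. Extend $(f,h)$ from $\Xsp$ to the
$n$-sphere. By Takens' theorem~\cite{T}, $\Sigma_{2n+1}$ is an embedding for a
generic pair of a diffeomorphism and a scalar output on a compact $n$-manifold.
Being an embedding is an open condition, so the obstruction holds on a nonempty
$C^1$-open set of strongly observable systems.
\end{example}

\section{Strongly locally observable systems}\label{sec:local}

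When $\Sigma_L$ is not injective, the data determine only a set of
indistinguishable states. Following~\cite{KM}, we then let the estimate be a
probability measure $\mu_k=\tau_k(\zeta_k,Y_k)$, with $\tau_k$ weakly continuous.
We call the estimator \emph{uniformly convergent} if, for noise-free data,
\[
\sup_{\bar x,\,x_0\in\Xsp}\ \int|\Sigma_L(z)-\Sigma_L(x_k)|\,d\mu_k(z)
\longrightarrow0\qquad\text{as }k\to\infty .
\]
On $\Xsp$, the integrand vanishes exactly at the states that are indistinguishable
from $x_k$. Although there is less to estimate than before, about twice as much
memory may be needed.

\begin{theorem}\longthmtitle{Order under strong local observability}
\label{thm:local}
Every strongly locally observable system has a uniformly convergent, time-varying,
measure-valued estimator of order $2n+1$ with window $1$. For all $n,N\ge1$, there
is such a system, with $\Xsp$ a finite union of disjoint simplices, that has none
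of order at most $2n$ with window $N$.
\end{theorem}
\begin{proof}
For $1\le k\le L$, the set $\Sigma_k(\Xsp)$ is a Lipschitz image of $\Xsp$. By (T2)
it has an embedding $E_k$ in $\real^{2n+1}$. Let $\zeta_0=0$ and
$\zeta_k=E_k(y_0,\dots,y_{k-1})$ for $k\le L$, and keep $\zeta_k$ constant
afterwards. Each update is a continuous function of $(\zeta_k,y_k)$ on a compact
set, and extends by Tietze's theorem.

For $k\ge L$, strong local observability and compactness make $\Sigma_L(x_k)$ a
continuous function of $\zeta_L$. Cover $E_L(\Sigma_L(\Xsp))$ by finitely many
nonempty relatively open sets on which this function varies by at most $1/k$.
Choose states $x^j\in\Xsp$ with $E_L(\Sigma_L(x^j))$ in the $j$th set. Choose a
subordinate partition of unity $\psi_j$, and extend it continuously to
$\real^{2n+1}$ as a probability vector. Let $\mu_k$ give mass $\psi_j(\zeta_k)$ to
$f^k(x^j)$. The error is then at most $1/k$. The measures for $k<L$ are arbitrary.

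For the converse, let $K\subset\real^{2n+3}$ be the $n$-skeleton of the standard
$(2n+2)$-simplex, and let $L=N+1$. Let $\Xsp$ be a union of disjoint translates
$\Xsp_{i,\Delta}$ of an $n$-simplex in $\real^n$, indexed by $i\in\integers/L\integers$
and by the $n$-faces $\Delta$ of $K$. Let $f$ translate $\Xsp_{i,\Delta}$ onto
$\Xsp_{i+1,\Delta}$. Let $h$ map $\Xsp_{0,\Delta}$ affinely onto $\Delta$ and vanish
on the other pieces. Extend both maps smoothly. The outputs are $L$-periodic and
$\nabla\Sigma_L$ has rank $n$, so the system is strongly locally observable.

Fix $\bar x$ and an estimator of order at most $2n$. For every $q\in K$ there is a
trajectory whose output is $q$ at the multiples of $L$, and $0$ otherwise. At any
time $k\equiv N\pmod L$, the window $Y_k$ is zero and $\zeta_k$ is a continuous
function of $q$. By (T3), two points $q,q'$ of disjoint faces give the same
$\zeta_k$, and hence the same $\mu_k$. The two values of $\Sigma_L(x_k)$ differ by
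$|q-q'|\ge\sqrt{2/(n+1)}$. By the triangle inequality, one of the two errors is at
least half of this. Since this happens for infinitely many $k$, the estimator is not
uniformly convergent.
\end{proof}

\section{Conclusions}\label{sec:concl}

For smooth systems on a compact invariant region of $\real^n$ with $n\ge2$, one
extra scalar can replace the whole measurement window of a moving-horizon estimator,
provided that the system is strongly observable, or is detectable with a
diffeomorphic state map. No window of prescribed length can replace that scalar on
all such systems. Two extra scalars suffice for every exponentially detectable
system. Under strong local observability alone, the worst-case order for noise-free
tracking is $2n+1$.

We have not decided whether $n+1$ states suffice for the remaining noninvertible
detectable systems. We also do not know the minimal order of a time-invariant
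estimator that must converge from every value of its internal state. Finally, our
routines use grids of exponential size, and their noise gains are finite but large.
The trade-off between order, gain and computation remains open.

\begin{thebibliography}{99}\small

\bibitem{A} D.~Aeyels. Generic observability of differentiable systems.
\emph{SIAM J. Control Optim.}, 19(5), 1981.

\bibitem{AG} A.~Alessandri and M.~Gaggero. Fast moving horizon state estimation
for discrete-time systems using single and multi iteration descent methods.
\emph{IEEE Trans. Automat. Control}, 62(9), 2017.

\bibitem{ART} D.~A. Allan, J.~B. Rawlings, and A.~R. Teel. Nonlinear detectability
and incremental input/output-to-state stability. \emph{SIAM J. Control Optim.},
59(4), 2021.

\bibitem{AP} V.~Andrieu and L.~Praly. On the existence of a
Kazantzis--Kravaris/Luenberger observer. \emph{SIAM J. Control Optim.}, 45(2), 2006.

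\bibitem{APN} D.~Astolfi, R.~Postoyan, and D.~Ne\v{s}i\'c. Uniting observers.
\emph{IEEE Trans. Automat. Control}, 65(7), 2020.

\bibitem{BAP} P.~Bernard, V.~Andrieu, and L.~Praly. Expressing an observer in
preferred coordinates by transforming an injective immersion into a surjective
diffeomorphism. \emph{SIAM J. Control Optim.}, 56(3), 2018.

\bibitem{BB} S.~P. Bhat and D.~S. Bernstein. A topological obstruction to continuous
global stabilization of rotational motion and the unwinding phenomenon.
\emph{Systems Control Lett.}, 39(1), 2000.

\bibitem{BABS} L.~Brivadis, V.~Andrieu, P.~Bernard, and U.~Serres. Further remarks
on KKL observers. \emph{Systems Control Lett.}, 172:105429, 2023.

\bibitem{BAS} L.~Brivadis, V.~Andrieu, and U.~Serres. Luenberger observers for
discrete-time nonlinear systems. In \emph{IEEE Conf. on Decision and Control}, 2019.

\bibitem{F} T.~Fernando. Complete characterization of minimum-order functional
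observers from Darouach to Luenberger. arXiv:2609.37992, 2026.

\bibitem{HW} W.~Hurewicz and H.~Wallman. \emph{Dimension Theory}. Princeton
University Press, 1941.

\bibitem{K} A.~N. Kolmogorov. On the representation of continuous functions of many
variables by superposition of continuous functions of one variable and addition.
\emph{Dokl. Akad. Nauk SSSR}, 114, 1957.

\bibitem{KM} V.~Krishnan and S.~Mart\'inez. A probabilistic framework for
moving-horizon estimation: Stability and privacy guarantees. arXiv:1812.09672, 2018.

\bibitem{L} D.~G. Luenberger. Observing the state of a linear system.
\emph{IEEE Trans. Military Electronics}, 8(2), 1964.

\bibitem{Ma} J.~Matou\v{s}ek. \emph{Using the Borsuk--Ulam Theorem}. Springer, 2003.

\bibitem{MG} P.~E. Moraal and J.~W. Grizzle. Observer design for nonlinear systems
with discrete-time measurements. \emph{IEEE Trans. Automat. Control}, 40(3), 1995.

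\bibitem{Mu} J.~R. Munkres. \emph{Elements of Algebraic Topology}. Addison-Wesley,
1984.

\bibitem{O} P.~A. Ostrand. Dimension of metric spaces and Hilbert's problem 13.
\emph{Bull. Amer. Math. Soc.}, 71, 1965.

\bibitem{PABBP} V.~Pachy, V.~Andrieu, P.~Bernard, L.~Brivadis, and L.~Praly. On the
existence of KKL observers with nonlinear contracting dynamics. arXiv:2402.16432,
2024.

\bibitem{RRM} C.~V. Rao, J.~B. Rawlings, and D.~Q. Mayne. Constrained state
estimation for nonlinear discrete-time systems: Stability and moving horizon
approximations. \emph{IEEE Trans. Automat. Control}, 48(2), 2003.

\bibitem{SP} R.~G. Sanfelice and L.~Praly. Convergence of nonlinear observers on
$\real^n$ with a Riemannian metric (Part I). \emph{IEEE Trans. Automat. Control},
57(7), 2012.

\bibitem{SMKZM} J.~D. Schiller, S.~Muntwiler, J.~K\"ohler, M.~N. Zeilinger, and
M.~A. M\"uller. A Lyapunov function for robust stability of moving horizon
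estimation. \emph{IEEE Trans. Automat. Control}, 68(12), 2023.

\bibitem{T} F.~Takens. Detecting strange attractors in turbulence. In \emph{Dynamical
Systems and Turbulence}, Lecture Notes in Mathematics 898. Springer, 1981.

\bibitem{W} T.~Wa\.zewski. Sur un principe topologique de l'examen de l'allure
asymptotique des int\'egrales des \'equations diff\'erentielles ordinaires.
\emph{Ann. Soc. Polon. Math.}, 20, 1947.

\end{thebibliography}
\end{document}
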